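\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath,amssymb,fullpage}
\def\bib{\vskip12pt\par\noindent\hangindent=0.5 true cm\hangafter=1}

\begin{document}

\begin{center}
{\LARGE A short proof that variational approximation and Gibbs sampling converge at the same rate\\ for Gaussian targets\\}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Variational algorithms and Gibbs samplers both handle a posterior distribution one block of variables at a time. Tan and Nott showed that the two have the same rate of convergence when the posterior is replaced by a Gaussian approximation. Their proof computes the variational rate and matches it with a known formula for the Gibbs sampler, which is commonly established by expanding square integrable functions in Hermite polynomials. We give a direct and self-contained proof. One Gaussian vector is made to serve as the output of the sampler for many independent starting points, and expanding a single square then shows that the worst-case errors of the two algorithms are within a factor of $\sqrt2$ at every iteration. The argument covers any number of blocks and any fixed order of updating.
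\end{abstract}

\section{Introduction}
Comparisons between deterministic and stochastic algorithms allow a method of accelerating one to be carried over to the other. In their study of mixtures of linear mixed models, Tan and Nott (2011, Section 6) proved that a factorized variational algorithm with a Gaussian target converges at the same rate as the corresponding Gibbs sampler. This explains why hierarchical centering (Gelfand {\it et al.}, 1995) can benefit both. We give a simpler proof of their theorem in two steps. First, we recall that the sampler follows the recursion for the variational means with noise added. Second, we show by an elementary argument that the noise does not alter the rate.

The first step is well known. Both algorithms are versions of Gauss--Seidel iteration; see Goodman and Sokal (1989), Roberts and Sahu (1997) and Fox and Parker (2017) for the sampler, and Tan and Nott (2011) and Arnese and Lacker (2024, Appendix A) for the variational recursion. This accounts only for the mean of the sampler, whose rate of convergence is defined through all square integrable functions. The difficulty is to show that no nonlinear function converges at a slower rate than the slowest linear one.

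Tan and Nott (2011) dealt with this by quoting the Gibbs rates of Sahu and Roberts (1999), which rest on Theorem 1 of Roberts and Sahu (1997). The usual way to reduce to linear functions is through Hermite polynomials, as in Goodman and Sokal (1989) and Amit (1996). Kwon (2026, Appendix A.1) gave a compact recent version. It splits two jointly Gaussian vectors into independent pairs by a singular value decomposition, finds the conditional expectation of every Hermite polynomial from the generating function, and appeals to the completeness of their products. This amounts to proving the maximal correlation theorem of Gebelein (1941) and Lancaster (1957) for vectors. Other proofs of the bivariate theorem use general complete systems of orthogonal polynomials (Papadatos and Xifara, 2013) or tensorization and the central limit theorem (Chang and Chen, 2024).

We use none of these results. A rate is unaffected by constant factors, so a bound that loses a factor of $\sqrt2$ is enough, and such a bound needs no diagonalization, series expansion or approximation of functions. The closest earlier work is that of Dembo {\it et al.} (2001), who found the maximal correlation between partial sums of independent and identically distributed variables. We need only the elementary case of one summand against the whole sum, which is Bessel's inequality in the form used in the projection lemma of H\'ajek (1968), and we prove it in one line. Our contribution is to observe that this case already determines the rate of the Gibbs sampler, if the number of summands is allowed to grow with the number of iterations.

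Section 2 describes the two algorithms and Section 3 proves that their rates agree. Section 4 recovers the explicit rates of Tan and Nott (2011) and illustrates hierarchical centering, and Section 5 concludes.

\section{Variational approximation and Gibbs sampling}
Let the target be $\pi=N(\mu,H^{-1})$ with $H$ positive definite. When $\pi$ is a Gaussian approximation to a posterior, the rates below are what Tan and Nott (2011) call approximate rates. We move the origin so that $\mu=0$, split the variable into blocks $x=(x_1,\dots,x_k)$ and partition $H=(H_{ij})$ to match. A sweep is a fixed finite sequence of block updates in which every block appears.

The Gibbs sampler updates block $i$ by drawing it from its conditional distribution under $\pi$ given the other blocks, an operation which preserves $\pi$. The variational algorithm maintains a product density $q(x)=\prod_i q_i(x_i)$ with finite second moments. It updates block $i$ by setting $q_i\propto\exp\{E_{-i}\log\pi\}$, where $E_{-i}$ averages over the other factors. Now
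$$\log\pi(x)=-\tfrac12x_i^TH_{ii}x_i-x_i^T\sum_{j\ne i}H_{ij}x_j+\mbox{terms free of }x_i,$$
so the conditional distribution of $x_i$ is
\begin{equation}
N\Big(-H_{ii}^{-1}\sum_{j\ne i}H_{ij}x_j,\;H_{ii}^{-1}\Big), \label{cond}
\end{equation}
and the updated $q_i$ is (\ref{cond}) with each $x_j$ replaced by its mean under $q_j$. The variational covariances are therefore fixed after one sweep, and only the mean $\mu_q$ of $q$ continues to move. A variational update applies a linear map to $\mu_q$, while a Gibbs update applies the same map to the state $X$ and adds independent Gaussian noise with mean zero. If $B$ is the composition of these maps over one sweep, then after $t$ sweeps
\begin{equation}
\mu_q^{(t)}=B^t\mu_q^{(0)}\qquad\mbox{and}\qquad X^{(t)}=B^tX^{(0)}+\xi_t, \label{rec}
\end{equation}
where $\xi_t$ is Gaussian with mean zero and is independent of $X^{(0)}$.

Write $|x|^2=x^THx$, $\|f\|^2=E_\pi f^2$ and $P^tf(x)=E\{f(X^{(t)})\mid X^{(0)}=x\}$. The worst-case errors of the variational algorithm and the Gibbs sampler after $t$ sweeps are respectively
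$$v_t=\sup\{|B^tx|:|x|=1\}\qquad\mbox{and}\qquad g_t=\sup\{\|P^tf\|:E_\pi f=0,\ \|f\|=1\}.$$
By the spectral radius formula for matrices, $v_t^{1/t}$ tends to $\rho(B)$, the largest modulus of an eigenvalue of $B$. As $B$ is the Jacobian of the iteration, this is the variational rate of convergence in the sense of Tan and Nott (2011). The rate of convergence of the Gibbs sampler is its $L^2(\pi)$ rate, $\lim_t g_t^{1/t}$.

\section{Equality of the rates of convergence}
We prove that for every Gaussian target, every choice of blocks and sweep, and every $t\ge1$,
\begin{equation}
v_t\le g_t\le\sqrt2\,v_t. \label{main}
\end{equation}
On taking $t$th roots, it follows that {\it the variational algorithm and the corresponding Gibbs sampler have the same rate of convergence, namely $\rho(B)$.}

Fix $t$. The blocks play no further part, so we pass to the coordinates $H^{1/2}x$, in which $\pi=N(0,I)$ and $|\cdot|$ is the Euclidean norm. This does not change $g_t$, and (\ref{rec}) becomes
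\begin{equation}
X^{(t)}=CX^{(0)}+\xi,\qquad \xi\sim N(0,I-CC^T), \label{white}
\end{equation}
where $C=H^{1/2}B^tH^{-1/2}$ has operator norm $v_t$. The covariance of $\xi$ is forced by the invariance of $\pi$. It is positive semidefinite, so $v_t\le1$. If $v_t=0$, then $X^{(t)}\sim\pi$ from every starting point and $g_t=0$. We may therefore assume $0<v_t\le1$.

For the lower bound, take $f(x)=u^Tx$ with $|u|=1$. Then $P^tf(x)=u^TCx$ has norm $|C^Tu|$, and the maximum of this over $u$ is $v_t$.

For the upper bound, let $n=\lfloor v_t^{-2}\rfloor\ge1$, so that $I-nCC^T$ is positive semidefinite. Take independent vectors $Z_1,\dots,Z_n\sim N(0,I)$ and $W\sim N(0,I-nCC^T)$, and set
$$S=C(Z_1+\dots+Z_n)+W.$$
For each $j$, the vector $S-CZ_j$ is independent of $Z_j$ and is distributed as $N(0,I-CC^T)$. By (\ref{white}), every pair $(Z_j,S)$ has the distribution of $(X^{(0)},X^{(t)})$ for a sampler started from $\pi$. Given $f$ with $E_\pi f=0$ and $\|f\|=1$, put $h=P^tf$. The variables $h(Z_j)=E\{f(S)\mid Z_j\}$ are independent and square integrable with mean zero, and $E\{f(S)h(Z_j)\}=\|h\|^2$. Hence
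$$0\le E\Big[\Big\{f(S)-\sum_{j=1}^nh(Z_j)\Big\}^2\Big]=1-2n\|h\|^2+n\|h\|^2=1-n\|h\|^2.$$
Thus $g_t^2\le1/n\le2/(n+1)\le2v_t^2$, which completes the proof of (\ref{main}).

The Gibbs rate is sometimes defined one function at a time, as the infimum of those $r>0$ for which $r^{-t}\|P^tf\|\to0$ for every square integrable $f$ with mean zero. This gives the same number. Every $r>\rho(B)$ has the stated property by (\ref{main}). Conversely, the property applied to the coordinate functions gives $r^{-t}B^t\to0$, and so $r>\rho(B)$.

\section{Examples}
The equality of rates was obtained without computing $B$. We now evaluate the common rate for the schemes considered by Tan and Nott (2011).

\subsection{Parameters and missing data}
Let $x=(\theta,Y)$, where $Y$ is the missing data and the parameter $\theta$ has blocks $\theta_1,\dots,\theta_m$. Write $H_{\theta\theta}=L-U$, where $L$ is the block lower triangular part of $H_{\theta\theta}$ including the diagonal blocks, and put
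$$B^{EM}=H_{\theta\theta}^{-1}H_{\theta Y}H_{YY}^{-1}H_{Y\theta},\qquad B_{aug}=L^{-1}U.$$
By (\ref{cond}), the linear map for a block sets that block of $Hx$ to zero. For the sweep $Y,\theta_1,\dots,\theta_m$, the image $(\theta',Y')$ of $(\theta,Y)$ under $B$ therefore solves
$$H_{YY}Y'+H_{Y\theta}\theta=0,\qquad L\theta'-U\theta+H_{\theta Y}Y'=0.$$
Since $L^{-1}H_{\theta\theta}=I-B_{aug}$, this says that
$$B=\begin{pmatrix}M&0\\-H_{YY}^{-1}H_{Y\theta}&0\end{pmatrix},\qquad M=B_{aug}+(I-B_{aug})B^{EM}.$$
The common rate is thus $\rho(B^{EM})$ for the factorization $q(\theta)q(Y)$, where $U=0$, and it is $\rho(B_{aug}+(I-B_{aug})B^{EM})$ for the factorization $q(Y)\prod_iq(\theta_i)$. Either algorithm may update $Y$ last instead of first. Doing so changes $B$ from a product $FG$ to $GF$, which has the same nonzero eigenvalues. This gives both cases of the theorem of Tan and Nott (2011).

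The form of $B$ also shows that the variational mean of $\theta$ alone has rate $\rho(M)$, and that the mean of $Y$ converges at least as fast. For $m=1$ these two rates are equal, as the mean of $Y$ has iteration matrix $H_{YY}^{-1}H_{Y\theta}H_{\theta\theta}^{-1}H_{\theta Y}$, with the same nonzero eigenvalues as $B^{EM}$. An intermediate step in Tan and Nott (2011) asserts this equality for $m>1$ too, but there it can fail. If $H_{Y\theta}=0$ and $\theta$ consists of two scalar blocks with correlation $c\ne0$, the mean of $Y$ is exact after one sweep while $\rho(M)=c^2$. Their conclusion about the overall rate is unaffected.

\subsection{Hierarchical centering}
Consider $y_i=\beta+a_i+\epsilon_i$, $i=1,\dots,N$, with independent $a_i\sim N(0,\sigma_a^2)$ and $\epsilon_i\sim N(0,\sigma^2)$, known variances and a flat prior on $\beta$. With blocks $\theta=\beta$ and $Y=(a_1,\dots,a_N)$, we have $H_{\theta\theta}=N\sigma^{-2}$, $H_{Y\theta}=\sigma^{-2}1_N$ and $H_{YY}=(\sigma^{-2}+\sigma_a^{-2})I$. Both algorithms then have rate $B^{EM}=\sigma_a^2/(\sigma^2+\sigma_a^2)$. Using the centered effects $\beta+a_i$ in place of $a_i$ gives $H_{\theta\theta}=N\sigma_a^{-2}$ and $H_{Y\theta}=-\sigma_a^{-2}1_N$ with the same $H_{YY}$, and the rate becomes $\sigma^2/(\sigma^2+\sigma_a^2)$. Centering therefore helps exactly when $\sigma_a^2>\sigma^2$, in agreement with the findings of Gelfand {\it et al.} (1995) for the sampler.

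\section{Conclusion}
We have proved that a factorized variational algorithm and the corresponding Gibbs sampler converge at the same rate for any Gaussian target, without assuming any result on the convergence of either. Apart from the spectral radius formula, the proof uses only the invariance of the target, the fact that sums of independent Gaussian vectors are Gaussian, and the nonnegativity of a square. The comparison (\ref{main}) holds at every iteration with a constant free of the dimension. Like the original theorem, it applies to a non-Gaussian posterior, such as that of a mixture of linear mixed models, only through a Gaussian approximation.

\begin{small}
\section*{References}
\bib
Amit, Y. (1996).
Convergence properties of the Gibbs sampler for perturbations of Gaussians.
{\it Annals of Statistics}, 24, 122--140.

\bib
Arnese, M. and Lacker, D. (2024).
Convergence of coordinate ascent variational inference for log-concave measures via optimal transport.
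arXiv:2404.08792.

\bib
Chang, Y. and Chen, Q. (2024).
On the maximal correlation of some stochastic processes.
arXiv:2411.17109.

\bib
Dembo, A., Kagan, A. and Shepp, L.A. (2001).
Remarks on the maximum correlation coefficient.
{\it Bernoulli}, 7, 343--350.

\bib
Fox, C. and Parker, A. (2017).
Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials.
{\it Bernoulli}, 23, 3711--3743.

\bib
Gebelein, H. (1941).
Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung.
{\it Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 21, 364--379.

\bib
Gelfand, A.E., Sahu, S.K. and Carlin, B.P. (1995).
Efficient parametrisations for normal linear mixed models.
{\it Biometrika}, 82, 479--488.

\bib
Goodman, J. and Sokal, A.D. (1989).
Multigrid Monte Carlo method. Conceptual foundations.
{\it Physical Review D}, 40, 2035--2071.

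\bib
H\'ajek, J. (1968).
Asymptotic normality of simple linear rank statistics under alternatives.
{\it Annals of Mathematical Statistics}, 39, 325--346.

\bib
Kwon, Y. (2026).
Cost comparisons for random and deterministic scans in component-wise Markov chains.
arXiv:2610.01121.

\bib
Lancaster, H.O. (1957).
Some properties of the bivariate normal distribution considered in the form of a contingency table.
{\it Biometrika}, 44, 289--292.

\bib
Papadatos, N. and Xifara, T. (2013).
A simple method for obtaining the maximal correlation coefficient and related characterizations.
{\it Journal of Multivariate Analysis}, 118, 102--114.

\bib
Roberts, G.O. and Sahu, S.K. (1997).
Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler.
{\it Journal of the Royal Statistical Society: Series B}, 59, 291--317.

\bib
Sahu, S.K. and Roberts, G.O. (1999).
On convergence of the EM algorithm and the Gibbs sampler.
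{\it Statistics and Computing}, 9, 55--64.

\bib
Tan, S.L. and Nott, D.J. (2011).
Variational approximation for mixtures of linear mixed models.
arXiv:1112.4675.
\end{small}
\end{document}
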